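\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\P{\mathbb P}
\def\Re{\operatorname{Re}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newtheorem{lem}{Lemma}
\newtheorem{predl}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{zam}{Remark}

\begin{document}

\centerline{\bf ON CHARACTERIZATIONS OF THE PARETO DISTRIBUTION}
\centerline{\bf BY POWERS OF RATIOS OF ORDER STATISTICS:}
\centerline{\bf WHEN THE AGEING ASSUMPTION CAN BE DROPPED}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For Pareto samples the statistics $(X_{(i+1,k)}/X_{(i,k)})^{k-i}$ and $X_{(1,l)}^{\,l}$ have the same law. We prove that this property characterizes the Pareto family among all absolutely continuous distributions if and only if $l\le k-i$. For $l<k-i$ an inequality between the two hazard rates is already enough. We also show that the equidistribution of two such powers of ratios from one sample never characterizes the family. Consequences for goodness-of-fit tests are given.
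\end{abstract}

\section{Introduction}

Denote by $\mathcal P$ the Pareto family, which consists of the distribution functions (d.f.'s)
$$
F(x)=1-x^{-\lambda},\qquad x\ge1,\quad \lambda>0 .
$$
Throughout, $X_1,X_2,\ldots$ are i.i.d. with an absolutely continuous d.f. $F$ concentrated on $[1,\infty)$. Many tests of the hypothesis $H_0:F\in\mathcal P$ compare two statistics which have the same law under $H_0$. Such a test is blind to any other $F$ with this property, so one needs to know whether such $F$ exist.

Let $X_{(1,k)}\le\ldots\le X_{(k,k)}$ be the order statistics of $X_1,\ldots,X_k$. Put $X_{(0,k)}=1$ and
$$
Z_{i,k}=\left(X_{(i+1,k)}/X_{(i,k)}\right)^{k-i},\qquad 0\le i<k .
$$
In particular, $Z_{0,l}=X_{(1,l)}^{\,l}$ and $Z_{0,1}=X_1$. If $F\in\mathcal P$, then every $Z_{i,k}$ has the d.f. $F$, and hence
\begin{equation}\label{id}
Z_{i,k}\eqd Z_{j,l}.
\end{equation}

Volkova \cite[Theorem 1]{Vol} obtained a converse for the identity $X_{(k,k)}/X_{(k-1,k)}\eqd X_1$, that is, for $i=k-1$, $j=0$, $l=1$, and built two tests on it. She works under an ageing assumption: $\ln X_1$ is new better than used or new worse than used. In terms of the exponential law, Ahsanullah treated the identities $Z_{i,k}\eqd X_1$ in \cite{Ah77} and $Z_{i,k}\eqd Z_{j,k}$ in \cite{Ah78}, also under ageing assumptions. Related results are surveyed in \cite{GKS}, and the corresponding tests in \cite{Nik}.

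It is known that no ageing assumption is needed when $j=0$ and $l=k-i$, which includes Volkova's case; see \cite{PR}, \cite{Ros}, \cite{LR}, and \cite{RRR} for further developments. In this case the powers on the two sides of \eqref{id} cancel, and one arrives at the integrated Cauchy functional equation. For $l\ne k-i$ the equation is nonlinear and contains a change of scale, so that theory does not apply. We know of no earlier result for $i\ge1$, $l\neq k-i$ which is free of shape restrictions. Our main theorem settles all values of $l$.

\begin{theorem}\label{T1}
Let $1\le i<k$ and $l\ge1$.

{\rm (a)} The identity
$$
\left(X_{(i+1,k)}/X_{(i,k)}\right)^{k-i}\eqd X_{(1,l)}^{\,l}
$$
characterizes $\mathcal P$ among the absolutely continuous d.f.'s on $[1,\infty)$ if and only if $l\le k-i$.

{\rm (b)} If $l<k-i$, then $F\in\mathcal P$ as soon as the quotient $\P(Z_{i,k}>t)/\P(Z_{0,l}>t)$ is nondecreasing on the set of $t\ge1$ where its denominator is positive.
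\end{theorem}

Taking $l=1$, we see that each one of the $k-1$ identities
$$
X_1\eqd\left(X_{(i+1,k)}/X_{(i,k)}\right)^{k-i},\qquad i=1,\ldots,k-1,
$$
characterizes $\mathcal P$ without any ageing assumption. The last of them is the identity of \cite{Vol}. In all the others, equality in law may be weakened to an inequality in the hazard rate order.

The necessity of $l\le k-i$ is a special case of the next theorem.

\begin{theorem}\label{T2}
Let $0\le j<i<k$ and $j<l$. Suppose that either
$$
{\rm (a)}\ \ k-i<l-j,\qquad\text{or}\qquad {\rm (b)}\ \ k-i=l-j\ \text{ and }\ j\ge1 .
$$
Then for every $\varepsilon>0$ the identity \eqref{id} holds for some d.f. $F\notin\mathcal P$ whose density $f$ is positive and continuously differentiable on $[1,\infty)$ and satisfies
$$
\sup_{x\ge1}\left|\frac{xf(x)}{1-F(x)}-1\right|<\varepsilon .
$$
In case {\rm (a)} one can choose $F$ so that $1-F$ is not regularly varying.
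\end{theorem}

Case (a) includes all pairs with $k=l$, so the ageing assumption of \cite{Ah78} cannot be omitted. Case (b) shows that for $k>l$ the identity $X_{(k,k)}/X_{(k-1,k)}\eqd X_{(l,l)}/X_{(l-1,l)}$ is characteristic only for $l=1$. The examples have support $[1,\infty)$, so they are not rescaled Pareto laws. Table \ref{tab} summarizes the results.

\begin{table}[ht]\centering
\caption{Does \eqref{id} characterize $\mathcal P$? Here $i>j$.}\label{tab}
\bigskip
\begin{tabular}{|c|c|c|c|}
\hline
 & $k-i<l-j$ & $k-i=l-j$ & $k-i>l-j$\\
\hline
$j=0$ & no, Theorem \ref{T2} & yes, \cite{Ros}, \cite{LR} & yes, Theorem \ref{T1}\\
$j\ge1$ & no, Theorem \ref{T2} & no, Theorem \ref{T2} & not decided here\\
\hline
\end{tabular}
\end{table}

Several earlier ideas enter the proofs. The hazard rate of a spacing was compared with that of the parent law, under shape conditions, by Gajek and Gather \cite{GG}. For the linear equation $v(x)=Ev(cx+W)$ it is known that a contraction leaves only constant bounded solutions, whereas an expansion admits others; this goes back to Derfel, see \cite{BDM}. Our threshold is a nonlinear counterpart of that fact. Log-periodic solutions of \eqref{id} are classical for $i=j=0$, where they are explicit \cite{GK}. Finally, the form of the examples in case (b) is suggested by Rossberg's non-exponential law with an exponential spacing \cite{Ros}.

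We first rewrite \eqref{id} as an equation for the hazard rate. Then we prove the characterization, construct the non-Pareto solutions, and apply the results to integral and Kolmogorov-type statistics.

\section{Equation for the hazard rate}

Put $Y_a=\ln X_a$ and $S(x)=\P(Y_1>x)$, $x\ge0$. Let $h=-S'/S$ be the hazard rate, with $h=0$ where $S=0$. Then $F\in\mathcal P$ means that $S(x)=e^{-\lambda x}$. For integers $n,r\ge1$ define
$$
\mu_{n,r}(dy)=\binom{n+r}{n}\,d(1-S(y))^n,\qquad \mu_{0,r}=\delta_0,
$$
and for $n\ge0$ let
$$
T_{n,r}(x)=\int_{[0,\infty)} S^r(x+y)\,\mu_{n,r}(dy),\qquad x\ge0 .
$$
Choosing which $n$ of $n+r$ observations are the smallest and conditioning on their maximum, we get
$$
T_{n,r}(x)=\P\left(Y_{(n+1,n+r)}-Y_{(n,n+r)}>x\right).
$$
In particular, $T_{n,r}(0)=1$. With the notation
$$
p=k-i,\qquad q=l-j,\qquad c=q/p,
$$
the identity \eqref{id} becomes
\begin{equation}\label{eq}
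T_{j,q}(x)=T_{i,p}(cx),\qquad x\ge0 .
\end{equation}

Since $S^r(z)=r\int_z^\infty S^r(t)h(t)\,dt$, Tonelli's theorem shows that $T_{n,r}$ is absolutely continuous. Almost everywhere on the set where it is positive,
\begin{equation}\label{H}
H_{n,r}(x):=-\frac{T_{n,r}'(x)}{rT_{n,r}(x)}
=\frac{1}{T_{n,r}(x)}\int h(x+y)S^r(x+y)\,\mu_{n,r}(dy).
\end{equation}
Thus $H_{n,r}(x)$ is a weighted mean of values of $h$.

We write $\mu^0_{n,r}$ for the measure $\mu_{n,r}$ corresponding to $S(y)=e^{-y}$. The beta integral gives
\begin{equation}\label{beta}
\int e^{-wy}\mu^0_{n,r}(dy)=\prod_{a=1}^n\frac{r+a}{w+a},\qquad \Re w\ge0 .
\end{equation}

\section{Characterization for $l\le k-i$}

The argument uses very little about the measure $\mu_{i,p}$, so we give it in a general form.

\begin{predl}\label{P1}
Let $p>q>0$ be real numbers and $c=q/p$. Let $\mu$ be a finite measure with the same null sets as the law of $Y_1$, and suppose that $T(x)=\int S^p(x+y)\mu(dy)$ satisfies $T(0)=1$. If $T(cx)/S^q(x)$ is nondecreasing on $\{x\ge0:S(x)>0\}$, then $S(x)=e^{-\lambda x}$ for some $\lambda>0$.
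\end{predl}

\begin{proof}
Write $\{x\ge0:S(x)>0\}=[0,b)$, where $0<b\le\infty$. The quotient equals $1$ at zero, so
\begin{equation}\label{low}
T(cx)\ge S^q(x)>0,\qquad 0\le x<b .
\end{equation}
For every $x>0$ the inequality $S(x+y)<S(y)$ holds on a set of positive $\mu$-measure, and therefore $T(x)<1$. By \eqref{low}, $S(x)<1$ for all $x>0$. Hence $0$ belongs to the support of $\mu$.

\smallskip
{\it Step 1: a superharmonic function.} Let $g$ be the density of $\mu$, extended by zero to the negative axis. The formula
$$
K(x,dz)=\frac{S^p(z)\,g(z-cx)}{T(cx)}\,dz
$$
defines a probability kernel on $[0,b)$. Translation is continuous in $L^1$, so $x\mapsto K(x,\cdot)$ is continuous in total variation.

Fix a finite nonnegative Borel version of $h$. Define $H:[0,b)\to[0,\infty]$ by $H(x)=Kh(x)=\int h(z)K(x,dz)$. This function is lower semicontinuous, being the increasing limit of the continuous functions $K\min(h,N)$. As in \eqref{H}, the logarithmic derivative of $T(cx)$ is $-qH(x)$ almost everywhere. That of $S^q(x)$ is $-qh(x)$. The monotonicity assumption therefore gives
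\begin{equation}\label{super}
H\le h\quad\text{almost everywhere on }[0,b).
\end{equation}
All the measures $K(x,\cdot)$ are absolutely continuous, so $KH\le Kh=H$ at every point of $[0,b)$.

\smallskip
{\it Step 2: $H$ attains its infimum.} The function $V=S^{-q}$ is continuous on $[0,b)$ and tends to infinity at $b$. If $|\mu|$ denotes the total mass of $\mu$, then
$$
KV(x)=\frac{1}{T(cx)}\int S^{p-q}(cx+y)\,\mu(dy)\le\frac{|\mu|\,S^{p-q}(cx)}{T(cx)} .
$$
If $b=\infty$, then \eqref{low} gives $KV(x)/V(x)\le|\mu|S^{p-q}(cx)\to0$ as $x\to\infty$. If $b<\infty$, then $T(cb)>0$, because $cb<b$ and $0$ is in the support of $\mu$; thus $KV$ is bounded. In both cases there is $x_0\in[0,b)$ such that $KV<V$ on $(x_0,b)$.

For $\delta>0$ the function $H+\delta V$ is lower semicontinuous, is finite almost everywhere, and tends to infinity at $b$. So it attains a finite minimum at some point $x_\delta$. If $x_\delta>x_0$, then
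$$
K(H+\delta V)(x_\delta)<(H+\delta V)(x_\delta),
$$
which is impossible at a point of minimum. Consequently
$$
H+\delta V\ge\lambda:=\min_{[0,x_0]}H\quad\text{on }[0,b).
$$
Letting $\delta\to0$, we find that $H\ge\lambda$ on $[0,b)$. In particular, $\lambda<\infty$.

\smallskip
{\it Step 3: the minimum is attained at zero.} The set $A=\{x:H(x)=\lambda\}$ is nonempty and closed in $[0,b)$. Let $x\in A$. Then $Kh(x)=\lambda$, while $h\ge H\ge\lambda$ almost everywhere by \eqref{super}. Therefore
\begin{equation}\label{flat}
h=H=\lambda\quad K(x,\cdot)\text{-almost everywhere}.
\end{equation}
It follows that $A$ contains the support of $K(x,\cdot)$ in $[0,b)$, and this support contains the point $cx$. By induction $c^Nx\in A$ for all $N$. Since $c<1$, we get $0\in A$.

The measure $K(0,\cdot)$ is equivalent to the law of $Y_1$. So \eqref{flat} with $x=0$ gives $h(Y_1)=\lambda$ almost surely. As $h(Y_1)>0$ almost surely, $\lambda>0$. The density $hS\ge\lambda S$ of $Y_1$ is then positive almost everywhere on $[0,b)$, and hence $h=\lambda$ almost everywhere there. Thus $S(x)=e^{-\lambda x}$ on $[0,b)$, and $b=\infty$ by the continuity of $S$.
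\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Here $j=0$ and $q=l$. For $t=e^{qx}$ the quotient in part (b) equals $T_{i,p}(cx)/S^q(x)$. The measure $\mu_{i,p}$ is finite and equivalent to the law of $Y_1$. So Proposition \ref{P1} proves part (b), and with it the characterization for $l<k-i$.

For $l=k-i$ we recall the known argument. The Lau--Rao theorem \cite{LR} implies the following: if $\mu$ is a nonzero absolutely continuous finite measure on $[0,\infty)$, then every continuous solution $u\ge0$ of
$$
u(x)=\int u(x+y)\,\mu(dy),\qquad x\ge0,
$$
has the form $u(x)=u(0)e^{\alpha x}$. By \eqref{eq} this applies to $u=S^p$.

For $l>k-i$ the identity is not characteristic by Theorem \ref{T2}(a), which is proved independently in the next section.
\end{proof}

\begin{zam}\rm
Part (b) does not extend to $l=k-i$. Indeed, by \eqref{H} every nonincreasing hazard rate satisfies $H_{i,p}\le h$, and then $T_{i,p}/S^p$ is nondecreasing.
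\end{zam}

\begin{zam}\rm
Some continuity assumption on $F$ is necessary. Let $X_1$ equal $1$ with probability $1/2$ and be standard Pareto otherwise. Then
$$
\P(Y_{(2,3)}-Y_{(1,3)}>x)=3\cdot\tfrac14e^{-2x}\left(\tfrac12+\tfrac16\right)=\tfrac12e^{-2x},
$$
so that $Z_{1,3}\eqd X_1$.
\end{zam}

\section{Non-Pareto solutions}

In this section we prove Theorem \ref{T2}. Since $xf(x)/(1-F(x))=h(\ln x)$, we need a nonconstant $h\in C^1[0,\infty)$, uniformly close to $1$, for which \eqref{eq} holds.

\subsection{The case $k-i<l-j$}

Now $p<q$, $c>1$ and $i>j\ge0$. Put $\omega(x)=(1+x)^{-1/2}$. Let $E^m$ be the Banach space of complex functions $v\in C^m[0,\infty)$ with finite norm
$$
\|v\|_m=\max_{0\le a\le m}\ \sup_{x\ge0}\,|v^{(a)}(x)|/\omega(x).
$$
We look for the hazard rate in the form
\begin{equation}\label{ans}
h=1+\theta\varphi+v,\qquad \varphi(x)=\cos\frac{2\pi\ln(1+x)}{\ln c},\qquad v\in E^{j+1}.
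\end{equation}
Every derivative of $\varphi$ of positive order is $O(\omega)$. Also $\varphi(x)-\varphi(cx)=O(\omega(x))$, because $\varphi(cx)=\cos(2\pi\ln(x+1/c)/\ln c)$.

We let $(\theta,v)$ range over a small ball $\mathcal B$ centered at the origin of $\mathbb C\times E^{j+1}$, on which $|h-1|\le1/2$ and $\|h'\|_j\le1$. For complex $h$ we set $S(x)=\exp(-\int_0^xh)$ and define $\mu_{n,r}$, $T_{n,r}$, $H_{n,r}$ by the same formulas as before. Consider the map
$$
\Psi(\theta,v)(x)=H_{j,q}(x)-H_{i,p}(cx).
$$
We have $\Psi(0,0)=0$. The next two lemmas allow us to apply the implicit function theorem.

\begin{lem}\label{L1}
If $\mathcal B$ is small enough, then $\Psi$ is a holomorphic map from $\mathcal B$ to $E^{2j+1}$.
\end{lem}

\begin{proof}
Let $(n,r)$ be $(j,q)$ or $(i,p)$, so that $n\ge j$, and omit these subscripts. All estimates below are uniform on $\mathcal B$.

For $n\ge1$ the measure $\mu$ has the density $g=n\binom{n+r}{n}(1-S)^{n-1}hS$. Its derivatives of orders $0,\ldots,j$ are $O(e^{-y/2})$, and those of orders $0,\ldots,j-2$ vanish at zero. Put
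$$
\mu^{(0)}=\mu,\qquad \mu^{(s)}(dy)=g^{(s)}(y)\,dy+g^{(s-1)}(0)\,\delta_0(dy),\quad 1\le s\le j .
$$
These measures have uniformly bounded total variation. Integration by parts gives
$$
T^{(s)}(x)=(-1)^s\int S^r(x+y)\,\mu^{(s)}(dy),\qquad 0\le s\le j .
$$
For $n=0$ we have $j=0$, and this formula is trivial.

For $0\le t\le j+1$ the function $Q_t=(S^r)^{(t)}/S^r$ is a polynomial in $h,h',\ldots,h^{(j)}$. Hence $Q_t=O(1)$ and $Q_t'=O(\omega)$. Set $N_a=T^{(a)}/S^r$. Any $a\le2j+1$ can be written as $a=s+t$ with $0\le s\le j$ and $0\le t\le j+1$, and then
\begin{equation}\label{Na}
N_a(x)=(-1)^s\int Q_t(x+y)\exp\Big(-r\int_x^{x+y}h\Big)\mu^{(s)}(dy).
\end{equation}
The exponential factor is at most $e^{-y/2}$ in modulus, and $|h(x+y)-h(x)|\le y\,\omega(x)$. Differentiating under the integral sign, we obtain
$$
N_a=O(1),\qquad N_a'=O(\omega),\qquad 0\le a\le2j+1 .
$$
Thus $T\in C^{2j+2}$. The relation $N_{a+1}=-rhN_a+N_a'$ yields
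$$
N_a=(-rh)^aN_0+O(\omega),\qquad 0\le a\le 2j+2 .
$$

By \eqref{Na} and its derivative in $x$, each value $N_a(x)$, $a\le2j+2$, is a bounded holomorphic function of $(\theta,v)$. At the origin $N_0\equiv1$. By the Schwarz lemma we may shrink $\mathcal B$ so that $|N_0-1|\le1/2$ for all $x$. Then
\begin{equation}\label{mom}
T^{(a)}/T=(-rh)^a+O(\omega),\qquad 1\le a\le2j+2 .
\end{equation}
For $a\ge1$ the derivative $(T'/T)^{(a)}$ is a universal polynomial in $T'/T,\ldots,T^{(a+1)}/T$. This polynomial vanishes at every point $(w,w^2,\ldots,w^{a+1})$, as the example $T=e^{wx}$ shows. Hence \eqref{mom} implies
$$
H=h+O(\omega),\qquad H^{(a)}=O(\omega),\quad 1\le a\le2j+1 .
$$
Since $h(x)-h(cx)=O(\omega(x))$ by \eqref{ans}, the map $\Psi$ is bounded from $\mathcal B$ to $E^{2j+1}$.

Finally, the scalar functions $\Psi(\theta,v)^{(a)}(x)/\omega(x)$, where $x\ge0$ and $a\le2j+1$, are holomorphic and uniformly bounded on $\mathcal B$. By Cauchy's estimates their first order Taylor remainders are locally quadratically small, uniformly in $x$ and $a$. So $\Psi$ is complex Fr\'echet differentiable in the norm of $E^{2j+1}$.
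\end{proof}

\begin{lem}\label{L2}
The partial derivative $L=\partial_v\Psi(0,0)$ is an isomorphism of $E^{j+1}$ onto $E^{2j+1}$.
\end{lem}

\begin{proof}
For $\alpha>0$ let
$$
J_\alpha v(x)=\alpha\int_0^\infty e^{-\alpha y}v(x+y)\,dy .
$$
Since $\omega$ decreases and $(J_\alpha v)'=\alpha(J_\alpha v-v)$, the operator $J_\alpha$ is an isomorphism of $E^m$ onto $E^{m+1}$, with inverse $v\mapsto v-v'/\alpha$. These operators commute with each other and with the shifts $v\mapsto v(\cdot+y)$, $y\ge0$.

By \eqref{H}, $H_{n,r}-1$ is the mean of $h-1$ with the weights appearing there. Hence the derivative of $H_{n,r}(x)$ at $h=1$ in the direction $v$ is
$$
B_{n,r}v(x)=\int v(x+y)e^{-ry}\mu^0_{n,r}(dy).
$$
By \eqref{beta}, $B_{n,r}=J_{r+1}\cdots J_{r+n}$, an empty product being the identity $I$. In particular, $B_{j,q}$ is an isomorphism of $E^{j+1}$ onto $E^{2j+1}$, and
$$
L=(I-M)B_{j,q},\qquad Mu(x)=\big(B_{i,p}B_{j,q}^{-1}u\big)(cx).
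$$
The operator $M$ is bounded on $E^{2j+1}$. It remains to show that its spectral radius is less than $1$.

For $1\le a\le j$ we have
$$
J_{p+a}J_{q+a}^{-1}=\frac{p+a}{q+a}\,I+\frac{q-p}{q+a}\,J_{p+a},
$$
which is a convex combination because $p<q$. The operator $B_{i,p}B_{j,q}^{-1}$ is the product of these $j$ operators and of $J_{p+j+1},\ldots,J_{p+i}$. The last list is nonempty because $i>j$, and it ends with $J_k$. Therefore
$$
Mu(x)=Eu(cx+W),
$$
where $W$ is the sum of an exponential variable with rate $k$ and an independent nonnegative variable. With independent copies $W_1,W_2,\ldots$ of $W$,
$$
M^Nu(x)=Eu_N\Big(x+\sum_{a=1}^Nc^{-a}W_a\Big),\qquad u_N(x)=u(c^Nx).
$$
Let $N\ge2j+2$. Separating the exponential summands of the first $2j+2$ terms, we can write
$$
M^Nu=J_{kc^{2j+2}}\cdots J_{kc^2}\,A_N\,J_{kc}\,u_N ,
$$
where $A_N$ is an average of nonnegative shifts. In particular, $A_N$ has norm at most $1$ on $E^0$.

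Now $|u_N(x)|\le c^{-N/2}x^{-1/2}\|u\|_0$, and
$$
\alpha\int_0^\infty e^{-\alpha y}(x+y)^{-1/2}dy\le\min\big(x^{-1/2},\sqrt{\pi\alpha}\big)\le C_\alpha\,\omega(x).
$$
Thus $\|J_{kc}u_N\|_0\le Cc^{-N/2}\|u\|_0$. The remaining $2j+1$ operators $J$ do not depend on $N$, and their product maps $E^0$ boundedly into $E^{2j+1}$. We conclude that
$$
\|M^Nu\|_{2j+1}\le C'c^{-N/2}\|u\|_{2j+1},
$$
so the spectral radius of $M$ is at most $c^{-1/2}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}{\rm (a)}]
By Lemmas \ref{L1} and \ref{L2} and the implicit function theorem, for each small $\theta$ the equation $\Psi(\theta,v)=0$ has a unique small solution $v_\theta$, and $\|v_\theta\|_{j+1}=O(|\theta|)$. The map $\Psi$ commutes with complex conjugation, so $v_\theta$ is real for real $\theta$.

Take a small $\theta>0$. Then $h=1+\theta\varphi+v_\theta$ is a positive hazard rate of class $C^{j+1}$ with $\sup|h-1|<\varepsilon$. The logarithmic derivatives of the two sides of \eqref{eq} are $-qH_{j,q}(x)$ and $-qH_{i,p}(cx)$, and they coincide. Both sides equal $1$ at zero, so \eqref{eq} holds.

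Finally, $v_\theta(x)\to0$ and $\varphi'(x)\to0$ as $x\to\infty$. Therefore
$$
\ln\frac{S(x)}{S(x+1)}=1+\theta\varphi(x)+o(1),
$$
which has no limit. So $1-F$ is not regularly varying, and in particular $F\notin\mathcal P$.
\end{proof}

\subsection{The case $k-i=l-j$, $j\ge1$}

Here the solutions are elementary functions.

\begin{proof}[Proof of Theorem \ref{T2}{\rm (b)}]
We have $p=q$ and $c=1$. Introduce the polynomial
$$
\Phi(s)=\binom ki(1-s)^i-\binom lj(1-s)^j,\qquad \Phi(1)=0 .
$$
Then
\begin{equation}\label{diff}
T_{i,p}(x)-T_{j,p}(x)=\int_0^\infty S^p(x+y)\,d\Phi(S(y)).
\end{equation}
Put $\psi(y)=\Phi(e^{-y})$. By \eqref{beta},
$$
\Lambda(w):=\int_0^\infty e^{-wy}\psi'(y)\,dy=\prod_{a=1}^i\frac{p+a}{w+a}-\prod_{a=1}^j\frac{p+a}{w+a}.
$$
Since $i>j$, the number $\kappa=-\Lambda(p+2)/(2p)$ is positive. Since $j\ge1$, the rational function $\Lambda$ tends to zero at infinity. It has only finitely many zeros.

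Let $\zeta$ be a complex number with $\Re\zeta=1$ and large modulus, and put $z=p+\zeta$. For complex $\beta$ in the disc
$$
|\beta|\le\rho:=\frac{2|\Lambda(z)|}{\kappa|z|}
$$
define
$$
S_\beta(y)=e^{-y}(1+v(y))^{1/p},\qquad v(y)=\Re\big(\beta(e^{-\zeta y}-1)\big).
$$
Here $v(0)=0$, $|v|\le2\rho$ and $|v'|\le\rho|\zeta|$, while $\rho|\zeta|\to0$ as $|\zeta|\to\infty$. So for large $|\zeta|$ each $S_\beta$ is a survival function, and its hazard rate $1-v'/(p(1+v))$ is positive and within $\varepsilon$ of $1$.

Taylor's formula gives $\Phi(S_\beta)=\psi-\psi'v/p+O(|\beta|^2)$, uniformly in $y$ and $\zeta$. Since $z+\bar\zeta=p+2$, it follows that
$$
\Gamma(\beta):=\int_0^\infty e^{-zy}\Phi(S_\beta(y))\,dy=\frac{\Lambda(z)}{z}+\kappa\bar\beta+R(\beta),
$$
where $R$ is continuous and
$$
R(\beta)=\frac{2\Lambda(z)\Re\beta-\beta\Lambda(z+\zeta)}{2p}+O(|\beta|^2).
$$
For large $|\zeta|$ we have $\Lambda(z)\ne0$ and $|R(\beta)|\le\kappa\rho/2$ on the disc. Then
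$$
\beta\mapsto-\kappa^{-1}\,\overline{\big(\Lambda(z)/z+R(\beta)\big)}
$$
maps the disc continuously into itself. By Brouwer's theorem it has a fixed point $\beta$, and at this point $\Gamma(\beta)=0$. Moreover, $\beta\ne0$ because $\Gamma(0)=\Lambda(z)/z\ne0$.

Take $S=S_\beta$, so that
$$
S^p(y)=(1-\Re\beta)e^{-py}+\Re(\beta e^{-zy}).
$$
This law is not exponential. Integration by parts gives
$$
\int_0^\infty e^{-zy}\,d\Phi(S(y))=z\Gamma(\beta)=0 .
$$
Hence \eqref{diff} is a constant multiple of $e^{-px}$. It vanishes at $x=0$, where both terms on the left equal $1$. So it vanishes identically, which is \eqref{eq}.
\end{proof}

\section{Integral and Kolmogorov-type statistics}

Consider a sample of size $n\ge\max(k,l)$ with the empirical d.f. $F_n$. Let $G_n^{i,k}$ be the $U$-empirical d.f. of $Z_{i,k}$. That is, $G_n^{i,k}(t)$ is the proportion of subsamples of size $k$ for which $Z_{i,k}<t$. The identity \eqref{id} leads to the statistics
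\begin{align*}
I_n&=\int_1^\infty\big(G_n^{i,k}(t)-G_n^{j,l}(t)\big)\,dF_n(t),\\
D_n&=\sup_{t\ge1}\big|G_n^{i,k}(t)-G_n^{j,l}(t)\big| .
\end{align*}
They do not change when all observations are raised to a positive power, so their null distributions are free of $\lambda$. The statistics of \cite{Vol} correspond to $i=k-1$, $j=0$, $l=1$.

\begin{theorem}\label{T3}
If $j=0$, $i\ge1$ and $l\le k-i$, then at any level $\alpha\in(0,1)$ the test rejecting for large $D_n$ is consistent against every absolutely continuous $F\notin\mathcal P$ on $[1,\infty)$. Under the conditions of Theorem \ref{T2} there are alternatives with positive $C^1$ densities for which $\sqrt n\,I_n$ and $\sqrt n\,D_n$ are bounded in probability, as they are under $H_0$.
\end{theorem}

\begin{proof}
Put $\Delta(F)=\sup_t|\P(Z_{i,k}<t)-\P(Z_{j,l}<t)|$. By Hoeffding's representation \cite{Hoe}, $G_n^{i,k}$ is an average, over the permutations of the sample, of empirical d.f.'s of $\lfloor n/k\rfloor$ independent copies of $Z_{i,k}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW}, the expected uniform error of an empirical d.f. of $m$ independent observations is at most an absolute constant times $m^{-1/2}$. Hence
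$$
E|D_n-\Delta(F)|\le Cn^{-1/2},
$$
where $C$ depends only on $k$ and $l$.

Under $H_0$ we have $\Delta(F)=0$, so by Markov's inequality the critical value is at most $C/(\alpha\sqrt n)$. In the first case Theorem \ref{T1} gives $\Delta(F)>0$ for every alternative, and consistency follows. In the second case the d.f.'s from Theorem \ref{T2} have $\Delta(F)=0$, and then $E|I_n|\le ED_n\le Cn^{-1/2}$.
\end{proof}

The simplest instance of the second statement is $k=l=2$, $i=1$, $j=0$. In the logarithmic scale this is the identity $|Y_1-Y_2|\eqd2\min(Y_1,Y_2)$, which has been used to test exponentiality within the class of laws with monotone hazard rate, see \cite{Nik}. Theorem \ref{T2} shows that some restriction on the alternatives is needed there.

\section{Conclusion}

We found exactly when the equidistribution of $(X_{(i+1,k)}/X_{(i,k)})^{k-i}$ and $X_{(1,l)}^{\,l}$ characterizes the Pareto family among absolutely continuous laws: the condition is $l\le k-i$. This extends the characterization of \cite{Vol} from the top ratio to every ratio of consecutive order statistics, with no ageing assumption. For two ratios from one sample, or two ratios at the same distance from the top of different samples, there are always non-Pareto solutions.

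Two questions remain open. We have not decided whether \eqref{id} characterizes the Pareto law up to scale when $i\ge j\ge1$ and $k-i>l-j$. Nor do we know whether absolute continuity can be weakened to continuity in Theorem \ref{T1} when $l<k-i$.

\end{document}
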